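# Convergence in Distributional Control, One Frequency at a Time: A Short Proof for Double Distributional Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning estimates the law of the return, and its greedy iterates can oscillate when several actions are optimal. Double distributional value iteration (DDVI) avoids this by evaluating a softmax policy whose temperature tends to zero. Its iterates are known to converge, in maximal 1-Wasserstein distance, to the return law of the uniform optimal policy. We give a shorter, self-contained proof that covers both the planning and the stochastic approximation versions. Let $L(u)$ be the limiting error of the characteristic functions at frequency $u$. A Bellman update at frequency $u$ reads only frequency $\gamma u$, so scalar averaging gives $L(u)\le L(\gamma u)$. Since $L$ is continuous and $L(0)=0$, it vanishes identically. The proof needs no Wasserstein contraction, no space of signed measures and no measure-valued noise process.

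## 1 Introduction

Distributional reinforcement learning replaces the expected return by its probability law (Bellemare et al., 2017; 2023). In control, two optimal actions can have equal means and different laws. A greedy algorithm may alternate between them forever, so that its means converge while its distributions do not.

Anonymous (2026), which we call the source paper, resolves this with DDVI. An auxiliary iterate estimates the optimal action values, a cooled softmax turns them into a policy, and a main iterate evaluates that policy. The main theorem says that the sampled, asynchronous algorithm converges almost surely to the return law of the policy that is uniform over optimal actions. A companion theorem treats exact backups.

The difficulty is that the iterates are infinite-dimensional. To update a distribution function at $z$, one reads another at the random point $(z-R)/\gamma$, where $R$ is the reward and $\gamma$ the discount. The source paper therefore controls the sampling noise as a whole function, subtracts it from the error, and applies a Wasserstein contraction to the signed measure that remains.

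We work with characteristic functions. To update one at $u$, one reads another at the *deterministic* point $\gamma u$, and the reward contributes only a factor of modulus one. The noise at each frequency is then a bounded scalar, and it averages out. The limiting error $L$ consequently satisfies

$$L(u)\le L(\gamma u)\le L(\gamma^2u)\le\cdots\longrightarrow L(0)=0. \tag{1}$$

This paper makes two contributions.

1. We prove both convergence theorems through (1). The complete argument is in Appendices A and B. It uses three short lemmas and two textbook facts of probability.
2. The source paper indexes the softmax differently in its algorithm and in its proof. Our argument covers both conventions, and Appendix C also covers the literal statement, which mixes them.

## 2 Related Work

**Distributional RL.** Rowland et al. (2018) prove almost-sure convergence of categorical mixture updates by stochastic dominance, assuming a unique optimal policy in the control case. Peng et al. (2024) obtain finite-sample bounds for a fixed policy from martingale inequalities in Hilbert space. Jhaveri et al. (2025) select the uniform optimal policy through vanishing entropy regularization. Bringas Miranda et al. (2026) show that greedy iteration on moments converges when the optimal policy is unique and can fail otherwise.

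**Characteristic functions.** The Bellman equation in the frequency domain, including the rescaling $u\mapsto\gamma u$, appears in Farahmand (2019), who derives contraction properties from it. Cai et al. (2026) give finite-sample guarantees for spectral temporal-difference learning under a fixed policy, in weighted $L^2$ distances over frequencies. Iterating the rescaling towards zero is also a classical way to prove uniqueness for fixed-point equations in law. Our step is to apply it to the pathwise limiting error of the stochastic algorithm. Taking the limit in time first removes the need for any noise estimate in a norm over frequencies.

**Stochastic approximation.** Our averaging lemma is a scalar fact of the kind used by Tsitsiklis (1994) and Jaakkola et al. (1994). We prove it by absorbing the tail of the noise series into the iterate, a standard device (Kushner & Yin, 2003).

The closest work is the source paper, which contains the only earlier proofs of these theorems that we know. The algorithm, the theorems and the softmax calculation in our Lemma 1 come from it. The remaining steps compare as follows.

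| Task | Source paper | This paper |
|---|---|---|
| Shrinking the error | Contraction on signed measures (its Lemma 5) | Continuity of $L$ at zero |
| Changing policy | Transport estimate (its Lemma 6) | Triangle inequality for a finite sum |
| Noise and asynchrony | Measure-valued noise process, $L^2$ energy, Robbins–Siegmund, asynchronous contraction (its Lemmas 7 and 8) | One scalar recursion |
| Exact backups | Separate expansion of an operator product (with its Lemmas 2 and 3) | The same argument without noise |

## 3 Algorithm

### 3.1 Preliminaries

#### 3.1.1 Markov Decision Processes

The state and action sets $\mathcal S,\mathcal A$ are finite, $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A pair $x=(s,a)$ generates a reward and a next state $(R,S')\sim P^R_x\otimes P_x$, with $R\in[0,1]$. We write $\mathbb E_x$ for the corresponding expectation.

The optimal action value $Q^*$ is the fixed point of $(Tq)(x)=\mathbb E_x[R+\gamma\max_a q(S',a)]$, which is a $\gamma$-contraction in $\|\cdot\|_\infty$. Put $V^*(s)=\max_aQ^*(s,a)$, and let $\pi^*(\cdot\mid s)$ be uniform on the maximizers. This policy is greedy for $Q^*$ and hence optimal. Let $\eta^*(x)$ be the law of the discounted return from $x$ under $\pi^*$.

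As in the source paper, return estimates are probability laws on $[0,H]$. With $b_{r,\gamma}(z)=r+\gamma z$ and $\#$ denoting push-forward, the distributional Bellman operator is

$$(\mathcal T^\pi\eta)(x)=\mathbb E_x\Big[\sum_a\pi(a\mid S')\,(b_{R,\gamma})_\#\eta(S',a)\Big]. \tag{2}$$

For laws with distribution functions $F$ and $F'$, the 1-Wasserstein distance is $W_1=\int|F-F'|\,dz$. We set $\overline W_1(\eta,\eta')=\max_xW_1(\eta(x),\eta'(x))$.

#### 3.1.2 Two Classical Facts

Both facts are in Williams (1991, §18.1 and §12.13).

**Lévy's continuity theorem.** If the characteristic functions of laws $\mu_t$ converge pointwise to that of a law $\mu$, then their distribution functions converge to that of $\mu$ at each of its continuity points.

**Martingale convergence.** A real square-integrable martingale $(M_t)$ converges almost surely to a finite limit on the event $\sum_t\mathbb E[(M_{t+1}-M_t)^2\mid\mathcal F_t]<\infty$.

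### 3.2 Double Distributional Value Iteration

DDVI maintains auxiliary laws $\nu_t$, updated greedily, and main laws $\eta_t$. The auxiliary laws enter the main update only through their means $q_t$, so we record the recursion for those means. For $\lambda>0$, let $\mathcal G_\lambda(q)$ be the policy with $\mathcal G_\lambda(q)(a\mid s)\propto\exp(q(s,a)/\lambda)$.

**Planning version.** With a known model and temperatures $\lambda_t>0$,

$$q_{t+1}=Tq_t,\qquad \pi_{t+1}=\mathcal G_{\lambda_t}(q_{t+1}),\qquad \eta_{t+1}=\mathcal T^{\pi_{t+1}}\eta_t. \tag{3}$$

**Stochastic approximation version.** Step $t$ visits $X_t=(S_t,A_t)$ and observes $(R_t,S_t')$. The stepsizes $\alpha_t(x),\beta_t(x)\in[0,1]$ are zero for $x\ne X_t$. The auxiliary means follow Q-learning:

$$q_{t+1}(x)=(1-\beta_t(x))\,q_t(x)+\beta_t(x)\big(R_t+\gamma\max_aq_t(S'_t,a)\big). \tag{4}$$

The algorithm forms $\pi_{t+1}=\mathcal G_{\lambda_t}(\tilde q_t)$, draws $B_t\sim\pi_{t+1}(\cdot\mid S_t')$, and sets

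$$\eta_{t+1}(x)=(1-\alpha_t(x))\,\eta_t(x)+\alpha_t(x)\,(b_{R_t,\gamma})_\#\eta_t(S_t',B_t). \tag{5}$$

Here $\tilde q_t$ is the table that the softmax reads. The source paper takes $\tilde q_t=q_{t+1}$ in its Algorithm 1 and $\tilde q_t=q_t$ in its proof (its equation 59). We allow either.

## 4 Theoretical Analysis

### 4.1 Analysis of the planning version

**Theorem 1** (Anonymous, 2026). *If $\lambda_t\to0$ and $\gamma^t/\lambda_t\to0$, then from every initialization the iterates (3) satisfy $\pi_t\to\pi^*$ and $\overline W_1(\eta_t,\eta^*)\to0$.*

The proof is in Appendix A.

### 4.2 Analysis of the stochastic approximation version

Let $\mathcal F_t$ be the history before the sample at step $t$. It contains all earlier samples, as well as $X_t,\nu_t,\eta_t,\lambda_t,\alpha_t,\beta_t$.

**Assumption 1** (Sampling). Given $\mathcal F_t$, the pair $(R_t,S_t')$ has law $P^R_{X_t}\otimes P_{X_t}$. Given $(\mathcal F_t,R_t,S_t')$, the action $B_t$ has law $\pi_{t+1}(\cdot\mid S_t')$.

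**Assumption 2** (Stepsizes). With probability one, for each $x$, the series $\sum_t\alpha_t(x)$ and $\sum_t\beta_t(x)$ diverge, and the series $\sum_t\alpha_t(x)^2$ and $\sum_t\beta_t(x)^2$ converge.

**Assumption 3** (Temperature). With probability one, $0<\lambda_t\to0$ and $\|\tilde q_t-Q^*\|_\infty/\lambda_t\to0$.

**Theorem 2** (Anonymous, 2026). *If Assumptions 1–3 hold, then from every initialization, almost surely,*

$$\pi_t\to\pi^*\qquad\text{and}\qquad\overline W_1(\eta_t,\eta^*)\to0.$$

The proof is in Appendix B. The visited pairs, stepsizes and temperatures may all depend on the history, and the reward laws on $[0,1]$ are arbitrary.

**The literal indexing.** The source paper's statement can also be read with the softmax applied to $q_{t+1}$ and the temperature condition imposed on $q_t$. Its sampling assumption additionally displays the identity

$$\mathbb E\big[(b_{R_t,\gamma})_\#\eta_t(S_t',B_t)\mid\mathcal F_t\big]=(\mathcal T^{\pi_{t+1}}\eta_t)(X_t). \tag{6}$$

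This is automatic when $\tilde q_t=q_t$. It is a real condition when $\tilde q_t=q_{t+1}$, because the policy then depends on the current sample. Our proof of Theorem 2 does not use it.

**Proposition 1.** *Let $\tilde q_t=q_{t+1}$ and let Assumptions 1 and 2 hold. Suppose that $0<\lambda_t\to0$ and $\|q_t-Q^*\|_\infty/\lambda_t\to0$ almost surely. Then $\overline W_1(\eta_t,\eta^*)\to0$ almost surely in each of the following cases:*

*(a) $\sup_t\lambda_{t+1}/\lambda_t<\infty$ almost surely;*

*(b) identity (6) holds for all $t$.*

Case (a) includes every nonincreasing schedule. Case (b) is the source paper's theorem with every displayed hypothesis taken literally. Appendix C proves the proposition and shows that it fails if both conditions are dropped.

## 5 Conclusion

Both convergence theorems for DDVI follow from the inequality $L(u)\le L(\gamma u)$. Sampling adds one scalar lemma to the planning proof, and the Wasserstein distance enters only at the last step.

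Like the original, the argument is asymptotic and tabular, and it takes the temperature condition as a hypothesis. It relies on the exact affine form of the Bellman target, so it does not directly cover categorical or quantile projections.

## AI use statement

This paper, including its proofs, was written by an AI system.

## References

Anonymous. Resolving non-convergence in distributional control: A homotopy approach with double distributional value iteration. Under review for ICLR 2027, 2026.

M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. In *ICML*, 2017.

M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

J. Bringas Miranda, A. Garivier, and O. Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.

Z. Cai, Z. Wei, and H. Zhong. Spectral distributional reinforcement learning: A statistical analysis. arXiv:2612.26577, 2026.

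A.-m. Farahmand. Value function in frequency domain and the characteristic value iteration algorithm. In *NeurIPS*, 2019.

T. Jaakkola, M. I. Jordan, and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6(6):1185–1201, 1994.

Y. Jhaveri, H. Wiltzer, P. Shafto, M. G. Bellemare, and D. Meger. Convergence theorems for entropy-regularized and distributional reinforcement learning. In *NeurIPS*, 2025.

H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2nd edition, 2003.

Y. Peng, L. Zhang, and Z. Zhang. Statistical efficiency of distributional temporal difference learning and Freedman's inequality in Hilbert spaces. arXiv:2403.05811, 2024.

M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh. An analysis of categorical distributional reinforcement learning. In *AISTATS*, 2018.

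J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## A Convergence Proof for the Planning Version

### A.1 Proof of Theorem 1

Define the characteristic functions and their policy averages by

$$\varphi_t(x,u)=\int e^{iuz}\,\eta_t(x)(dz),\qquad \psi_t(s,u)=\sum_a\pi_{t+1}(a\mid s)\,\varphi_t(s,a,u).$$

Define $\varphi^*$ and $\psi^*$ in the same way from $\eta^*$ and $\pi^*$. All four have modulus at most one. Splitting the first reward from the return gives

$$\varphi^*(x,u)=\mathbb E_x\big[e^{iuR}\,\psi^*(S',\gamma u)\big]. \tag{7}$$

The limiting error is

$$L(u)=\limsup_{t\to\infty}\,\max_x|\varphi_t(x,u)-\varphi^*(x,u)|.$$

The next two lemmas are deterministic and hold for any sequence $(\eta_t)$.

**Lemma 1** (Policy). *Let $\pi_{t+1}=\mathcal G_{\lambda_t}(f_t)$, where $0<\lambda_t\to0$ and $\|f_t-Q^*\|_\infty/\lambda_t\to0$. Then $\pi_t\to\pi^*$, and for every $u$,*

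$$\limsup_{t\to\infty}\,\max_s|\psi_t(s,u)-\psi^*(s,u)|\le L(u). \tag{8}$$

**Lemma 2** (Rescaling). *If $L(u)\le L(\gamma u)$ for every rational $u$, then $\overline W_1(\eta_t,\eta^*)\to0$.*

*Proof of Theorem 1.* Since $\|q_{t+1}-Q^*\|_\infty\le H\gamma^{t+1}$, Lemma 1 applies. By (2), (3) and (7),

$$\varphi_{t+1}(x,u)-\varphi^*(x,u)=\mathbb E_x\big[e^{iuR}\,(\psi_t-\psi^*)(S',\gamma u)\big].$$

Hence (8) gives $L(u)\le L(\gamma u)$, and Lemma 2 completes the proof. ∎

### A.2 Proofs of the Lemmas

*Proof of Lemma 1.* The policy $\pi_{t+1}(\cdot\mid s)$ normalizes the weights $\exp\big((f_t(s,a)-V^*(s))/\lambda_t\big)$. Such a weight tends to $1$ if $Q^*(s,a)=V^*(s)$ and to $0$ otherwise. Thus $\pi_t\to\pi^*$, and (8) follows from

$$|\psi_t(s,u)-\psi^*(s,u)|\le\max_x|\varphi_t(x,u)-\varphi^*(x,u)|+\sum_a|\pi_{t+1}(a\mid s)-\pi^*(a\mid s)|.\qquad∎$$

*Proof of Lemma 2.* The characteristic function of a law on $[0,H]$ is $H$-Lipschitz and equals $1$ at zero. So $L$ is $2H$-Lipschitz and $L(0)=0$. The hypothesis therefore extends to all real $u$, and $L(u)\le L(\gamma^nu)\to0$ shows that $L\equiv0$. By Lévy's theorem, the distribution function of $\eta_t(x)$ converges almost everywhere to that of $\eta^*(x)$. Bounded convergence on $[0,H]$ gives $W_1(\eta_t(x),\eta^*(x))\to0$ for each of the finitely many $x$. ∎

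## B Convergence Proof for the Stochastic Approximation Version

**Lemma 3** (Scalar averaging). *Let $a_t\in[0,1]$ be $\mathcal F_t$-measurable, with $\sum_ta_t=\infty$ and $\sum_ta_t^2<\infty$ almost surely. Let $\xi_t$ be complex, $\mathcal F_{t+1}$-measurable and bounded by a fixed constant, with $\mathbb E[\xi_t\mid\mathcal F_t]=0$. If complex random sequences $y_t,w_t$, not necessarily adapted, satisfy*

$$y_{t+1}=(1-a_t)\,y_t+a_t(w_t+\xi_t),$$

*then $\limsup_t|y_t|\le\limsup_t|w_t|$ almost surely.*

*Proof.* The series $\sum_ta_t\xi_t$ converges almost surely, by martingale convergence for its real and imaginary parts. Fix a path on which it converges and $\sum_ta_t=\infty$. The tails $\rho_t=\sum_{k\ge t}a_k\xi_k$ tend to zero, and $z_t=y_t+\rho_t$ satisfies

$$z_{t+1}=(1-a_t)\,z_t+a_t(w_t+\rho_t).$$

Given $c>\limsup_t|w_t|$, choose $n$ such that $|w_t+\rho_t|\le c$ for all $t\ge n$. By induction, $|z_t|\le c+|z_n|\prod_{k=n}^{t-1}(1-a_k)$. The product tends to zero, so $\limsup_t|y_t|=\limsup_t|z_t|\le c$. ∎

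*Proof of Theorem 2.* By Assumption 3, Lemma 1 applies almost surely. Fix $u$. The target in (5) has characteristic function $e^{iuR_t}\varphi_t(S_t',B_t,\gamma u)$. Write its difference from $\varphi^*(X_t,u)$ as $w_t+\xi_t$, where

$$
\begin{aligned}
w_t&=e^{iuR_t}\,(\psi_t-\psi^*)(S_t',\gamma u),\\
\xi_t&=e^{iuR_t}\big[\varphi_t(S_t',B_t,\gamma u)-\psi_t(S_t',\gamma u)\big]+\big[e^{iuR_t}\psi^*(S_t',\gamma u)-\varphi^*(X_t,u)\big].
\end{aligned}
$$

The first term of $\xi_t$ has mean zero given $(\mathcal F_t,R_t,S_t')$, by the law of $B_t$. The second has mean zero given $\mathcal F_t$, by (7). Thus $\mathbb E[\xi_t\mid\mathcal F_t]=0$, and $|\xi_t|\le4$.

For each $x$, put $y_t=\varphi_t(x,u)-\varphi^*(x,u)$. Since $\alpha_t(x)=0$ unless $x=X_t$, the update (5) gives

$$y_{t+1}=(1-\alpha_t(x))\,y_t+\alpha_t(x)(w_t+\xi_t).$$

Applying Lemma 3 to each of the finitely many $x$, and then (8), we obtain

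$$L(u)\le\limsup_t|w_t|\le L(\gamma u)\qquad\text{almost surely}.$$

With probability one this holds for all rational $u$ at once, and Lemma 2 completes the proof. ∎

## C Technical Complements

This appendix concerns only the literal indexing and is not used in the proofs of Theorems 1 and 2. Write $e_t=\|q_t-Q^*\|_\infty$.

### C.1 Proof of Proposition 1

In case (a), $e_{t+1}/\lambda_t=(e_{t+1}/\lambda_{t+1})(\lambda_{t+1}/\lambda_t)\to0$, so Theorem 2 applies.

In case (b), put $\bar q_t=\mathbb E[q_{t+1}\mid\mathcal F_t]$ and $\bar\pi_{t+1}=\mathcal G_{\lambda_t}(\bar q_t)$. Coordinatewise, $\bar q_t=(1-\beta_t)q_t+\beta_tTq_t$. Hence $\|\bar q_t-Q^*\|_\infty\le e_t$, and Lemma 1 applies to $\bar\pi_{t+1}$.

We claim that (6) also holds with $\bar\pi_{t+1}$ on the right. This is trivial if there is only one action, so suppose there are at least two. Given $\mathcal F_t$, the only random entry of $q_{t+1}$ is $\theta=q_{t+1}(X_t)$. The softmax probability $p(\theta)$ of $A_t$ at $S_t$ is strictly increasing in $\theta$. The other actions at $S_t$ share the remaining mass in fixed proportions, and the other states are unaffected. Since (2) is affine in the policy, the right side of (6) equals

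$$h(\theta)=(1-p(\theta))\,\mu_0+p(\theta)\,\mu_1$$

for two $\mathcal F_t$-measurable laws $\mu_0,\mu_1$.

On the event $\{\mu_0=\mu_1\}$, the map $h$ is constant. On the complement it is injective, and (6) makes $h(\theta)$ measurable with respect to $\mathcal F_t$, so $\theta=\mathbb E[\theta\mid\mathcal F_t]$ almost surely there. In both cases $h(\theta)=h(\mathbb E[\theta\mid\mathcal F_t])$, which is the claim.

Now run the proof of Theorem 2 with $\psi_t$ formed from $\bar\pi_{t+1}$. That proof uses the policy only to obtain (8) and to center the first term of $\xi_t$. We already have (8). Because $\bar\pi_{t+1}$ is $\mathcal F_t$-measurable, taking characteristic functions in the claim shows that this term has mean zero given $\mathcal F_t$. ∎

### C.2 The Two Conditions Cannot Both Be Dropped

Take one state, which we omit from the notation, and $\gamma=1/2$. Action $0$ pays $1/2$, and action $1$ pays a fair coin in $\{0,1\}$. Then $Q^*\equiv1$, while $\eta^*(0)\ne\eta^*(1)$ because their variances differ by $1/4$. Let $\tilde q_t=q_{t+1}$, and interleave two kinds of steps.

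- The $n$th *ordinary* step visits action $n\bmod2$, with $\alpha_t=0$, $\beta_t=1/n$ and $\lambda_t=\sqrt{e_t}+1/n$.
- The $k$th *special* step visits action $k\bmod2$, with $\alpha_t=\beta_t=1/k$ and $\lambda_t=k^{-2}$.

Before the $k$th special step, take one or more ordinary steps, stopping when $e_t\le k^{-3}$.

There are infinitely many ordinary steps, so $\beta_t$ satisfies Assumption 2. Apply Lemma 3 to $q_t(x)-Q^*(x)$, with $\xi_t=R_t-\tfrac12$ and $w_t=\tfrac12(\max_aq_t(a)-1)$. This gives $\limsup e_t\le\tfrac12\limsup e_t$, so the bounded sequence $e_t$ tends to zero almost surely. Every special step therefore occurs, $\alpha_t$ satisfies Assumption 2, $\lambda_t\to0$, and $e_t/\lambda_t\to0$.

The law $\eta_t(1)$ changes only at special steps with $k$ odd. At these steps, (4) gives

$$\frac{q_{t+1}(1)-q_{t+1}(0)}{\lambda_t}=k\big(R_t-\tfrac12\big)+O(1/k),$$

so $\mathbb P(B_t=R_t\mid\mathcal F_t)\to1$ along them. Let $E$ be the event $\{\overline W_1(\eta_t,\eta^*)\to0\}$. On $E$, the conditional mean of the target $e^{iuR_t}\varphi_t(B_t,u/2)$ tends along these steps to

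$$m(u)=\tfrac12\big[\varphi^*(0,u/2)+e^{iu}\varphi^*(1,u/2)\big].$$

Apply Lemma 3 to $\varphi_t(1,u)-m(u)$, taking $\xi_t$ to be the centered target and $w_t=0$ at all other steps. It shows that $\varphi_t(1,u)\to m(u)$ almost surely on $E$. But (7) gives

$$m(u)-\varphi^*(1,u)=\tfrac14(1-e^{iu})\big[\varphi^*(0,u/2)-\varphi^*(1,u/2)\big],$$

which is nonzero for some $u$, since the two characteristic functions are continuous and distinct. Hence $\mathbb P(E)=0$. ∎
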